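# Sparse Signals That Look Like Noise: Exponential Low-Degree Lower Bounds for Coherent Dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matching Pursuit converges quickly on sparse signals when the dictionary splits into incoherent, well-conditioned blocks. We ask whether every dictionary can be reorganized to behave as well. For every $0<\varepsilon<1$ and all large $m$, we construct a random dictionary of at most $\exp(m^{\varepsilon})$ atoms, in dimension at least $\exp(m^{c\varepsilon})$, together with an exactly $m$-sparse signal. No test of degree $m^{1-\varepsilon}$ separates this pair from a random dictionary and independent white noise. For Gaussian sparse regression, such tests fail with $\exp(m^{c\varepsilon})$ samples, even when given the covariance, while exhaustive search needs $O(m^{1+\varepsilon})$. Here $c>0$ is absolute. The extension from low-degree tests to all efficient algorithms remains a conjecture. We also prove, with no computational restriction, that for some very large dictionaries no polynomial-size enrichment gives Matching Pursuit a rate polynomial in $m$.

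## I. INTRODUCTION

A redundant dictionary is useful only if the short expansions that it offers can be found. Greedy algorithms find them when the atoms are incoherent [2], but the dictionaries used in practice contain many similar atoms. Peotta, Jost, Vandergheynst and Frossard [1] handled this by gathering similar atoms into blocks. Suppose that the blocks are sufficiently incoherent, have rank at most $R$, and contain well-conditioned bases. On a signal made of $m$ blocks, Matching Pursuit (MP) then removes a fraction of order $1/(Rm)$ of the residual energy at each step. They also asked whether $m$ can be replaced by a smaller function $h(m)$.

Their work suggests a general strategy. Given a coherent dictionary, one clusters it, changes bases and adds new atoms until sparse signals become easy to approximate. Can this always be done?

Known hardness results for sparse approximation [3], [4], [5] do not answer the question, because they require a sparse expansion in the given atoms. Kelner, Koehler, Meka and Rohatgi [6, Question 2.2] asked how large a new dictionary must be to correlate well with every $m$-sparse signal. The statistical counterpart is sparse regression with $n$ correlated Gaussian covariates and an arbitrary output predictor. Exhaustive search solves it with $O(m\log n)$ samples. The strongest published lower bounds that we know for efficient methods are of order $m^2$, for an unknown covariance. They rest on low-degree or statistical query evidence [7], [8].

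In this paper we raise the low-degree bound from $m^2$ to $\exp(m^{c\varepsilon})$. The bound holds up to degree $m^{1-\varepsilon}$, and the dictionary is given to the test. It follows from a statement on approximation: an exactly sparse signal can look like white noise to a low-degree test that sees both the dictionary and the whole signal (Sec. III). In Sec. IV we allow unlimited computation and show that a polynomial-size enrichment still cannot guarantee a polynomial $h(m)$.

Several tools are borrowed. Lemma 1 is an integer version of private information retrieval by interpolation [9]. Hiding a locally sparse structure in a random hypergraph is an idea found in [10], [11]. The tests are those of [12], [13]. Sec. IV uses multiplication of polynomial shares [14] and bias reduction by products over a sampler, as in [15]. The main step of our construction is a transformation that rewrites any sum of one atom per block as a much shorter sum, and that can be iterated about $\log m$ times.

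## II. ENRICHMENTS AND LOW-DEGREE TESTS

A dictionary $\mathcal D$ is a finite family of vectors, called atoms, in a real Euclidean space. A signal is $m$-sparse if it is a linear combination of at most $m$ atoms. This does not depend on normalization, so we normalize atoms only when running MP. We write $[t]=\{1,\dots,t\}$, and $\log$ is the natural logarithm.

*Definition 1:* An *enrichment* of $\mathcal D$ is any set $\mathcal E$ of unit vectors chosen before the signal is known.

Our random dictionaries are computed from a public *table*. This is a finite list of *rows*, each taking values in a finite set. A test sees the table and some side data, for instance the signal.

*Definition 2:* A real function $T$ of the table and the side data has *degree at most $D$* if it is a sum of functions, each depending on the side data and on at most $D$ rows.

The dependence on the side data, and on those $D$ rows, is arbitrary. The degree of a product is at most the sum of the degrees.

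*Definition 3:* A law $\mathbb P$ is *$(D,\delta)$-close* to a law $\mathbb Q$ if every $T\in L^2(\mathbb Q)$ of degree at most $D$ satisfies
$$|\mathbb E_{\mathbb P}T-\mathbb E_{\mathbb Q}T|\le\delta\sqrt{\operatorname{Var}_{\mathbb Q}T}.$$

When $\delta$ is small, no such statistic separates the two laws. This is the usual low-degree criterion for hardness [12], [13]. It is evidence about general algorithms and not a proof, and it can be misleading on specially designed problems [16].

## III. HIDDEN BLOCK SELECTION

We now build a signal by selecting one atom from each block, in such a way that the selection cannot be detected at low degree.

**Theorem 1:** Let $0<\varepsilon<1$ and let $m$ be large enough in terms of $\varepsilon$. There are integers
$$d\ge \exp(m^{\varepsilon/2500}),\qquad n\le\exp(m^{\varepsilon}),\qquad D\ge m^{1-\varepsilon}\log m,$$
and a rule that turns a table into a dictionary of $n$ atoms in $\mathbb R^d$, arranged in at most $m$ blocks. Every coordinate of every atom has degree at most $\log m$. There are also two laws $\mathbb P,\mathbb Q$ of the table and a signal $f\in\{\pm d^{-1/2}\}^d$ such that:

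1) under $\mathbb P$, the signal is exactly the sum of one atom from each block;
2) under $\mathbb Q$, the rows and the signal are uniform and mutually independent;
3) with $f$ as side data, $\mathbb P$ is $(D,d^{-1/3})$-close to $\mathbb Q$.

In particular, 3) covers every polynomial of degree $m^{1-\varepsilon}$ in the coordinates of the atoms, with coefficients that are arbitrary functions of $f$. By contrast, trying all $n^m\le\exp(m^{1+\varepsilon})$ selections distinguishes the two laws, since under $\mathbb Q$ one of them gives $f$ with probability at most $n^m2^{-d}$.

We need two lemmas. The first splits the choice of an atom into shares, each of which sees only a masked index. The second distributes these shares among fewer blocks.

**Lemma 1:** Let $p\ge2$, $u\le p$ and $G=\{0,\dots,p-1\}^u$. There are rational numbers $w_s(z,\sigma)$, for $s\in[p^2]$, $z\in\mathbb Z^u$ and $\sigma\in G$, such that
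$$\sum_{s=1}^{p^2}w_s(\zeta+s\sigma,\sigma')=\mathbf 1[\sigma=\sigma']\qquad(\zeta\in\mathbb Z^u,\ \sigma,\sigma'\in G).\tag{1}$$

*Proof of Lemma 1.* Let $L_{\sigma'}$ be the Lagrange polynomial of $\sigma'$ on the grid $G$. Its total degree is at most $u(p-1)<p^2$. Choose $\lambda_s$ so that $F(0)=\sum_s\lambda_sF(1/s)$ for all univariate polynomials of degree less than $p^2$. Put $w_s(z,\sigma')=\lambda_sL_{\sigma'}(z/s)$. Taking $F(\theta)=L_{\sigma'}(\sigma+\theta\zeta)$ gives (1). □

**Lemma 2:** Let $p$ be large, $t\ge Dp^{11}$ and $\log_2t\le p$. There is a map $\varphi:[pt]\times[p^2]\to[t]$ such that $|\varphi^{-1}(\tau)|\le2p^3$ for every $\tau$, and
$$|\varphi^{-1}(S)|\le|\Gamma(S)|+4|S|\qquad(S\subset[t],\ |S|\le D),\tag{2}$$
where $\Gamma(S)$ is the set of first coordinates of the pairs in $\varphi^{-1}(S)$.

*Proof of Lemma 2.* Choose the values of $\varphi$ independently and uniformly. By the Chernoff bound, the first property fails with probability at most $te^{-p^3/3}<1/2$.

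Fix $S$ of size $1\le s\le D$. Put $x=p^2s/t$ and $y=(t/s)^{1/2}$, so that $xy\le1/2$. Let $Y_b$ count the pairs with first coordinate $b$ that are sent into $S$. Since $\Pr(Y_b=i)\le x^i$,
$$\mathbb E\,y^{(Y_b-1)_+}\le1+\sum_{i\ge2}x^iy^{i-1}\le1+2x^2y.$$
The difference $X=|\varphi^{-1}(S)|-|\Gamma(S)|$ equals $\sum_b(Y_b-1)_+$. By independence,
$$\mathbb E\,y^X\le\exp(2ptx^2y)=\exp\big(2p^5s\sqrt{s/t}\big)\le e^s.$$
Hence $\Pr(X>4s)\le e^s(s/t)^{2s}$. There are at most $(et/s)^s$ sets of size $s$, so (2) fails with probability at most $\sum_{s\ge1}(e^2p^{-11})^s<1/2$. □

*Proof of Theorem 1.* We construct dictionaries at levels $j=0,\dots,J$. Level $j$ has $t_j$ blocks of $n_j$ atoms, and the last level is the dictionary of the theorem.

*Parameters.* Put
$$J=\Big\lfloor\frac{\varepsilon\log m}{200}\Big\rfloor,\qquad\kappa_J=\lfloor m^{\varepsilon/2}\rfloor,\qquad D=\lfloor m/\kappa_J\rfloor.$$
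For $j=J,\dots,1$, let $p_j=\lfloor\kappa_j^{1/11}\rfloor$ and $\kappa_{j-1}=p_j\kappa_j$. Define
$$t_j=D\kappa_j,\qquad d=t_0,\qquad n_0=2d,\qquad n_j=n_{j-1}^{130}.$$
Then $t_J\le m$, $t_{j-1}=p_jt_j$ and $t_j\ge Dp_j^{11}$. For large $m$ we have $\kappa_j^{13/12}\le\kappa_{j-1}\le\kappa_j^{12/11}$. Since $\log(13/12)>0.08$ and $\log(130\cdot12/11)<5$, it follows that
$$\log d\ge(13/12)^{J+1}\ge m^{\varepsilon/2500},\qquad\log_2n_J\le m^{\varepsilon/30}\le p_j.\tag{3}$$
Thus $d$, $D$ and $n=t_Jn_J$ have the stated sizes.

Let $u_j=\lceil\log n_{j-1}/\log p_j\rceil$, which is at most $p_j$ by (3). At level $j$ we identify an index $0\le\sigma<n_{j-1}$ with its vector of $u_j$ digits in base $p_j$. Define
$$Z_j=\{0,\dots,p_j^8-1\}^{u_j},\qquad\Xi_j=\{0,\dots,p_j^8-p_j^3-1\}^{u_j}.$$
We have $p_j^{u_j}\le p_jn_{j-1}\le n_{j-1}^2$. Together with Bernoulli's inequality, this gives
$$|Z_j|\le n_{j-1}^{16},\qquad\big(|Z_j|/|\Xi_j|\big)^{2p_j^3}\le(1-2/p_j)^{-1}\le2.\tag{4}$$
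Fix weights $w^j_s$ from Lemma 1 and a map $\varphi_j:[t_{j-1}]\times[p_j^2]\to[t_j]$ from Lemma 2.

*The dictionary.* The table has a row $\rho^j_{\tau,\ell}$ for each $j\ge1$, $\tau\in[t_j]$ and $0\le\ell<n_j$. This row assigns an element of $Z_j$ to each pair $(b,s)\in\varphi_j^{-1}(\tau)$. With $e_b$ the standard basis of $\mathbb R^d$, the atoms are
$$g^0_{b,\ell}=\frac{(-1)^\ell e_b}{\sqrt d},\qquad
g^j_{\tau,\ell}=\sum_{(b,s)\in\varphi_j^{-1}(\tau)}\ \sum_{\sigma<n_{j-1}}w^j_s\big(\rho^j_{\tau,\ell}(b,s),\sigma\big)\,g^{j-1}_{b,\sigma}.\tag{5}$$
By induction, the coordinates of the atoms at level $j$ have degree at most $j\le\log m$.

*The two laws.* The law $\mathbb Q$ is specified by 2). For $\mathbb P$, draw the following independently and uniformly:

- a selected index $\sigma^j_\tau$ in every block of every level, including level $0$;
- a mask $\zeta^j_b\in\Xi_j$ for every $j\ge1$ and $b\in[t_{j-1}]$.

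Set the selected rows to
$$\rho^j_{\tau,\sigma^j_\tau}(b,s)=\zeta^j_b+s\,\sigma^{j-1}_b.\tag{6}$$
These values lie in $Z_j$. All other rows are independent and uniform. The signal is $f=\sum_bg^0_{b,\sigma^0_b}$, which is uniform on $\{\pm d^{-1/2}\}^d$.

Each pair $(b,s)$ belongs to exactly one fibre of $\varphi_j$. Therefore (1), (5) and (6) give
$$\sum_\tau g^j_{\tau,\sigma^j_\tau}=\sum_bg^{j-1}_{b,\sigma^{j-1}_b}.$$
Induction on $j$ proves 1).

*The low-degree bound.* We treat general side data $z$, which will be needed for Theorem 3. Under $\mathbb Q$, let $z$ be independent of the table. Under $\mathbb P$, let it depend on the construction only through $f$, with conditional density $\chi_f$ relative to its law under $\mathbb Q$. Put $\bar\chi=\mathbb E_f\chi_f$.

Given all selections and masks, the rows are independent. Let $\Lambda_i$ be the conditional density of row $i$ relative to the uniform law. It equals $1$ for an unselected row. For the selected row of block $\tau$ at level $j$, it is $|Z_j|^{|\varphi_j^{-1}(\tau)|}$ times the indicator of (6). Hence
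$$\frac{d\mathbb P}{d\mathbb Q}=\sum_S\Lambda^S,\qquad\Lambda^S=\mathbb E_{\sigma,\zeta}\Big[\chi_f(z)\prod_{i\in S}(\Lambda_i-1)\Big],$$
where $S$ ranges over all sets of rows and $\Lambda^\emptyset=\bar\chi$.

Averaging $\Lambda^S$ over any row in $S$ gives zero. The $\Lambda^S$ are therefore orthogonal in $L^2(\mathbb Q)$, and those with $|S|>D$ are orthogonal to all tests of degree at most $D$. By the Cauchy–Schwarz inequality, $\mathbb P$ is $(D,\delta)$-close to $\mathbb Q$ with
$$\delta^2=\sum_{|S|\le D}\|\Lambda^S\|^2-1.\tag{7}$$

Fix $S$ with $|S|\le D$, and let $S_j$ be its rows at level $j$. The product defining $\Lambda^S$ vanishes unless all rows of $S$ are selected. This event has probability at most $\prod_jn_j^{-|S_j|}$ and is independent of $f$.

Condition on selections for which the event occurs. The rows of $S$ then lie in distinct blocks, and we identify them with those blocks. Fix the values of the rows and let $S'\subset S$. The equations (6) for $S'$ leave at most one value for each mask $\zeta^j_b$ with $b\in\Gamma(S'_j)$. By (2), (4) and $|\Gamma(S'_j)|\le2p_j^3|S'_j|$,
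$$\mathbb E_\zeta\prod_{i\in S'}\Lambda_i\le\prod_j\frac{|Z_j|^{|\varphi_j^{-1}(S'_j)|}}{|\Xi_j|^{|\Gamma(S'_j)|}}\le\prod_j\big(2|Z_j|^4\big)^{|S'_j|}.$$
This bound does not depend on the selections. Expanding the product over $S$ into its $2^{|S|}$ terms, and then averaging over the selections, gives the pointwise estimate
$$|\Lambda^S|\le\bar\chi(z)\prod_j\big(4|Z_j|^4/n_j\big)^{|S_j|}.$$

Level $j$ has $t_jn_j$ rows. By (4), $16t_j|Z_j|^8/n_j\le16d/n_{j-1}^2\le4/d$. Substituting into (7),
$$\delta^2\le\|\bar\chi\|^2\prod_{j=1}^J\Big(1+\frac{16|Z_j|^8}{n_j^2}\Big)^{t_jn_j}-1\le\|\bar\chi\|^2e^{4J/d}-1.\tag{8}$$
When $z=f$ we have $\bar\chi=1$. Thus $\delta^2\le8J/d\le d^{-2/3}$, which proves 3). □

The next theorem says that any successful reorganization of this dictionary would distinguish the two laws.

**Theorem 2:** In the setting of Theorem 1, consider a procedure that first builds from the table an enrichment of at most $e^m$ vectors. Given $f$, it then selects at most $d/(200m)$ of them. Say that it succeeds if the projection of $f$ on their span has at least a quarter of the energy of $f$. Under $\mathbb Q$ it succeeds with probability at most $e^{-d/64}$.

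*Proof of Theorem 2.* Condition on the enrichment, which is independent of $f$. Let $V$ be spanned by at most $k=\lfloor d/(200m)\rfloor$ of its vectors. There are at most $e^{mk}$ nonzero subspaces of this kind, and the unit sphere of each has a $1/2$-net of at most $5^k$ points. If the projection of $f$ on $V$ has norm at least $1/2$, some net point $v$ satisfies $\langle f,v\rangle\ge1/4$. By Hoeffding's inequality, the total probability is at most $(5e^m)^ke^{-d/32}\le e^{-d/64}$. □

A procedure that succeeds with constant probability on the sparse signals of $\mathbb P$ is therefore a distinguisher, at the extra cost of one projection. This holds whether it selects atoms by MP, by orthogonal MP or by any other rule.

We turn to noisy measurements. Let $A$ be the $d\times n$ matrix of atoms, and observe
$$y_i=\langle x_i,f\rangle+\eta_i,\qquad i=1,\dots,M,\tag{9}$$
with independent $x_i\sim N(0,I_d)$ and $\eta_i\sim N(0,1)$. Under $\mathbb P$, the pairs $(A^Tx_i,y_i)$ follow an $m$-sparse linear regression with Gaussian design, covariance $A^TA$ and signal-to-noise ratio one.

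**Theorem 3:** In the setting of Theorem 1, let $M\le d^{1/3}$ and take $(x_i,y_i)_{i\le M}$ as side data. Let $\mathbb P'$ be the law obtained from $\mathbb P$ and (9). Under $\mathbb Q'$, let the table be uniform, $x_i\sim N(0,I_d)$ and $y_i\sim N(0,2)$, all independent. Then $\mathbb P'$ is $(D,O(d^{-1/12}))$-close to $\mathbb Q'$.

This covers all polynomials of degree $m^{1-\varepsilon}$ in the dictionary, the covariates and the responses. The entries of the covariance count as degree two.

*Proof of Theorem 3.* Let $H_k$ be the orthonormal Hermite polynomials. By Mehler's formula, the likelihood ratio of one sample given $f$ is
$$\sum_{k\ge0}2^{-k/2}H_k(y/\sqrt2)\,H_k(\langle x,f\rangle).$$
The inner product of these ratios for unit vectors $f$ and $f'$ is $(1-\langle f,f'\rangle/2)^{-1}$.

For independent uniform $f,f'$, put $U=\langle f,f'\rangle$. Then $|U|\le1$, $\mathbb EU^2=1/d$ and $\mathbb Ee^{\lambda U}\le e^{\lambda^2/(2d)}$. Using $e^x\le1+xe^x$ and the Cauchy–Schwarz inequality,
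$$\|\bar\chi\|^2=\mathbb E(1-U/2)^{-M}\le\mathbb Ee^{M|U|}\le1+\frac M{\sqrt d}\big(2e^{2M^2/d}\big)^{1/2}=1+O(d^{-1/6}).$$
Now apply (8). □

Estimation is at least as hard as this testing problem. Suppose that a learner uses half of the samples to find a unit vector $v$ with $\langle v,f\rangle\ge1/2$. On the other half, the average of $y_i\langle x_i,v\rangle$ has mean at least $1/2$, against $0$ under $\mathbb Q'$. Its variance is $O(1/M)$ in both cases.

For $\varepsilon<1/3$, the low-degree heuristic predicts that neither pair of laws can be distinguished in time $\exp(m^{1-2\varepsilon})$, which exceeds every polynomial in $n$. We do not prove this prediction. If it holds, then allowing $\exp(m^{c\varepsilon})$ atoms or samples still leaves the running time close to that of exhaustive search.

## IV. RATE OF CONVERGENCE

Sec. III leaves room for a good enrichment that is merely hard to compute. We now limit only its size. MP in $\mathcal E$ starts from $r_0=f$ and sets $r_i=r_{i-1}-\langle r_{i-1},g_i\rangle g_i$, where $g_i\in\mathcal E$ maximizes $|\langle r_{i-1},g\rangle|$.

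**Theorem 4:** Let $m$ be large and $\alpha=\exp(-(\log m)^{7/5})$. For arbitrarily large $n$, there is a dictionary of at most $n$ atoms with the following property. For every enrichment $\mathcal E$ of at most $n^{(\log m)/2}$ vectors, some $m$-sparse unit signal $f$ satisfies:

1) $\langle f,g\rangle^2\le2\alpha$ for all $g\in\mathcal E$;
2) $\|r_N\|^2\ge1-8\alpha N$ for every $N$, when MP is run in $\mathcal E$.

Thus no polynomial $h$ gives a universal rate $(1-1/h(m))^N$ with enrichments of size $F(m)n^{O(1)}$, whatever the function $F$. In Question 2.2 of [6], the correlation guaranteed by dictionaries of that size cannot be inverse polynomial in the sparsity.

**Lemma 3:** With $m$ and $\alpha$ as above, for arbitrarily large $n$ there is a dictionary of at most $n$ atoms that has at least $n^{\log m}$ unit $m$-sparse signals with pairwise inner products at most $\alpha$ in absolute value.

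*Proof of Lemma 3.* Each signal will be indexed by a long string of signs. Each of its atoms will depend on a small fraction of an encoding of that string, so that many signals share the same atom.

For a large integer $C$, put
$$u=2C+1,\quad p=C^{30C},\quad k=C^4,\quad Z=2kup,\quad L=\lceil\log_2Z\rceil.$$

*The encoding.* For $y\in\{\pm1\}^{[p]^u}$, let $P_y$ be the polynomial of degree less than $p$ in each variable that interpolates $y$ on $[p]^u$. It takes integer values at integer points, because the Lagrange polynomials on consecutive integers do. On $X=[2LZ]^u$, Lagrange's formula gives $|P_y|\le(2LZ)^{up}$. For large $C$, each value $P_y(x)$ with $x\in X$ therefore has at most $\exp(C^4p)$ possibilities. Moreover,
$$|X|=(4Lku)^up^u\le C^{22C}p^u.\tag{10}$$

For $w\in[Z]^L$, let $c(w)$ be the probability that $e\cdot w=e'\cdot w$ for independent uniform $e,e'\in\{0,1\}^L$. Its average over $w$ is at most $2^{-L}+1/Z\le2/Z$. Hence $\mathcal W=\{w:c(w)\le8/Z\}$ contains at least three quarters of $[Z]^L$.

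By the Schwartz–Zippel lemma, a nonzero polynomial of degree at most $kup=Z/2$ vanishes on at most half of this grid. Such polynomials are thus determined by their values on $\mathcal W$, and there are weights $\lambda_w$ with
$$F(0)=\sum_{w\in\mathcal W}\lambda_wF(w)\qquad(\deg F\le kup).\tag{11}$$
For independent uniform matrices $E,E'\in\{0,1\}^{u\times L}$ we also have
$$\Pr(Ew=E'w)=c(w)^u\le p^{-u}\qquad(w\in\mathcal W).\tag{12}$$

Let $K=|\mathcal W|$ and $q=K^3$. Then $K\ge p^2$ and $\log K=\Theta(C^2\log^2C)$. Take the largest $C$ for which $K^4\le m$, so that $\log m=\Theta(C^2\log^2C)$.

*The signals.* The blocks are indexed by $\mathcal T=\mathcal W\times[q]$, so there are $K^4\le m$ of them. Let $\mathcal H$ be a list of all functions $h:\mathcal T\times X\to[p^2]$, each repeated the same arbitrary number of times. Put $\Omega=\mathcal H\times[p]^u$. For $b\in[q]^{\mathcal W}$, define
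$$S_b=\big\{(h,j,E)\in\Omega\times\{0,1\}^{u\times L}:\ h\big((w,b_w),\,j+Ew\big)=1\text{ for all }w\in\mathcal W\big\}.$$
This makes sense because $j+Ew\in X$. For $Y\in\{\pm1\}^\Omega$, define the unit vectors
$$v_b=|S_b|^{-1/2}\big(Y(h,j)\big)_{(h,j,E)\in S_b},\qquad f_Y=q^{-K/2}\bigoplus_bv_b^{\otimes k}.$$

*Sparsity.* Write $Y_h=Y(h,\cdot)$ and let
$$v_b(w)=|S_b|^{-1/2}\big(P_{Y_h}(j+Ew)\big)_{(h,j,E)\in S_b}.$$
The coordinates of $v_b(w)^{\otimes k}$ are polynomials in $w$ of degree at most $kup$, and $v_b(0)=v_b$. By (11),
$$f_Y=q^{-K/2}\sum_{(w,\beta)\in\mathcal T}\lambda_w\,G_{w,\beta}(Y),\qquad G_{w,\beta}(Y)=\bigoplus_b\mathbf 1[b_w=\beta]\,v_b(w)^{\otimes k}.$$
Take all the vectors $G_\tau(Y)$ as atoms. Every $f_Y$ is then $m$-sparse.

By the definition of $S_b$, the atom $G_\tau(Y)$ depends only on the values $P_{Y_h}(x)$ with $h(\tau,x)=1$. There are $p^{-2}|\mathcal H||X|$ such values. By (10), and since $\log K^4\le|\mathcal H|=|\Omega|p^{-u}$, the number of atoms is at most
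$$K^4\exp\big(C^{22C+4}|\Omega|/p\big)\le\exp\big(C^{-7C}|\Omega|\big).$$
Let $n$ be the integer part of the last expression. Increasing the repetitions in $\mathcal H$ makes $n$ arbitrarily large.

*Inner products.* Give $\Omega$ its uniform probability measure, and let $\psi_b(h,j)=p^{2K}\Pr_E[(h,j,E)\in S_b]$. This function has mean one, and
$$\langle f_Y,f_{Y'}\rangle=\mathbb E_b\,\langle YY',\psi_b\rangle_\Omega^{\,k}.\tag{13}$$
Averaging first over $h$ gives $\langle\psi_b,\psi_{b'}\rangle_\Omega=\mathbb E_{E,E'}\,p^{2\nu}$, where $\nu$ counts the $w$ with $b_w=b'_w$ and $Ew=E'w$.

Suppose that $b$ and $b'$ agree in $a$ places. This inner product is always at most $p^{2a}$. If $a\le C$, then (12) bounds it by $1+Cp^{2C-u}\le2$. For fixed $b$, the fraction of $b'$ with exactly $a$ agreements is at most $(K/q)^a=K^{-2a}$.

Let $\psi$ be an average of the functions $\pm\psi_b$, with arbitrary signs, over a family containing at least a fraction $K^{-C}$ of all $b$. The preceding bounds give
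$$\|\psi\|_\Omega^2\le2+K^C\sum_{a>C}(p^2/K^2)^a\le3.$$
By Hoeffding's inequality, a uniform $z\in\{\pm1\}^\Omega$ satisfies $\langle z,\psi\rangle_\Omega\ge1/2$ with probability at most $e^{-|\Omega|/24}$.

Call $z$ *bad* if $|\langle z,\psi_b\rangle_\Omega|\ge1/2$ for at least a fraction $K^{-C}$ of all $b$. There are at most $3^{K^{3K}}$ signed families, whereas $|\Omega|\ge2^{K^4}$. Hence the fraction of bad strings is at most $e^{-|\Omega|/48}$.

The all-ones string is bad. A greedy choice therefore gives at least $e^{|\Omega|/48}\ge n^{\log m}$ distinct strings $Y$, no two of which have a bad product. By (13), the corresponding signals satisfy
$$|\langle f_Y,f_{Y'}\rangle|\le K^{-C}+2^{-k}\le2K^{-C}\le\alpha.$$
The last two inequalities hold because $C\log K=\Theta(C^3\log^2C)$, while $k=C^4$ and $(\log m)^{7/5}=o(C^3)$. □

*Proof of Theorem 4.* Take the signals of Lemma 3 and fix a unit vector $g$. Suppose that $s\ge1$ of the signals satisfy $\langle f,g\rangle^2>2\alpha$. By Gershgorin's theorem, their Gram matrix has norm at most $1+s\alpha$. Thus $2\alpha s<1+s\alpha$, that is, $s<1/\alpha$. For large $n$ we have $|\mathcal E|/\alpha<n^{\log m}$, so some signal satisfies 1).

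For this signal, write $f-r_N=\sum_{i\le N}c_ig_i$ and $\Delta=\sum_{i\le N}c_i^2$. Energy conservation gives $\Delta=1-\|r_N\|^2$. Therefore
$$\Delta=2\langle f,f-r_N\rangle-\|f-r_N\|^2\le2\sqrt{2\alpha}\sum_{i\le N}|c_i|\le2\sqrt{2\alpha N\Delta}.$$
Hence $\Delta\le8\alpha N$, which proves 2). □

Both constructions rely on strong cancellation between atoms of different blocks, which the recovery condition of [1] excludes. They are designed examples, and we make no claim about Gabor or other standard dictionaries. In Theorem 4, $n$ is very large compared with $m$, and we have not optimized the exponents in either construction. We do not know whether the bound of Theorem 4, which allows unlimited computation, can be raised to the form $\exp(m^c)$ obtained for low-degree tests.
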